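# Randomized Quasi-Monte Carlo for Quantile Estimation with Point Sets of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quantile estimator that pools $r$ independent randomizations of an $m$-point set, at levels where the density is positive. Kaplan, Li, Nakayama and Tuffin proved a Bahadur representation and a central limit theorem (CLT) for it as $r\to\infty$ with $m$ fixed. We let $m$ vary arbitrarily and compare the remainder with $\psi/\sqrt r$, where $\psi^2$ is the variance of the distribution function estimator from one randomization, evaluated at the quantile. For randomly shifted point sets with equispaced coordinates and a response that increases at a positive rate in some direction, the representation holds at this scale if and only if $rm^2\psi^2\to\infty$. For arbitrary randomizations and responses, it holds at almost every level along any sequence with $\sum_n 1/r_n<\infty$, and this summability condition is sharp. In these cases the quantile estimator obeys a CLT exactly when the distribution function estimator does, and Woodruff's confidence interval is then asymptotically valid.

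## 1 INTRODUCTION

Risk is often reported through the $p$-quantile $\xi=F^{-1}(p)$ of a simulation output with cumulative distribution function (CDF) $F$. Value-at-risk and nuclear safety margins are two examples. In such applications, the estimate has to come with an assessment of its error.

*Randomized quasi-Monte Carlo* (RQMC) supplies this through $r$ independent randomizations of a well-distributed set of $m$ points. Kaplan et al. [11] invert the empirical CDF of all $rm$ responses. Their Theorem 1, which builds on [4], gives a Bahadur representation [1], a CLT and, under uniform integrability, the root mean squared error (RMSE), all as $r\to\infty$ with $m$ fixed. RQMC gains its accuracy from large $m$, however, and [11] leaves open both the regime in which $m$ and $r$ grow together and the construction of a confidence interval (CI).

Joint limits have since been obtained for means by Nakayama and Tuffin [16], and for smooth functions of means in [17]. A quantile is not such a function. He and Wang [10] give deterministic error bounds for quantiles computed from nets. Paper [15] combines RQMC with conditioning, and [5] proves Bahadur representations for Latin hypercube sampling. For cluster samples, Francisco and Fuller [6] obtain a representation by assuming a variance bound on increments of the CDF estimator. The difficulty with general RQMC is that no such bound is available at the right scale. The points of one randomization may be strongly dependent, and the error of a shifted lattice need not be close to normal [14].

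We prove the required increment bound, in two settings. Let $\psi^2$ be the variance at $\xi$ of the CDF estimator from one randomization, and assume that the density at $\xi$ is positive.

- **Random shifts, at a prescribed level (Theorem 2).** Suppose the response increases at a positive rate in some direction and the point set has equispaced coordinates, as the usual rank-1 lattices do. As $r\to\infty$, the Bahadur remainder is $o_p(\psi/\sqrt r)$ if and only if $rm^2\psi^2\to\infty$. If $F$ is twice differentiable at $\xi$, the remainder is $O_p((\psi+1/m)r^{-3/4})$, however slowly $r$ grows compared with $m$. The exponent $3/4$ is optimal.
- **Arbitrary randomizations, at almost every level (Theorem 3).** With no assumption on the point sets or the regularity of the response, the remainder is $o_p(\psi/\sqrt r)$ for almost every $p$ along any sequence with $\sum_n1/r_n<\infty$. For $m_n=2^n$, it is enough to take $r\ge(\log m)^{1+\epsilon}$. No weaker growth condition on $r_n$ suffices for all point sets.

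In these cases the CLT for the quantile is equivalent to Lindeberg's condition for a single indicator integrand, so results for means such as those of [16] carry over. Under that condition we also obtain a valid CI. With further moment and growth conditions, we obtain the exact asymptotic RMSE. To our knowledge, no earlier representation covers either setting.

Section 2 sets up the problem, and Section 3 derives the large-sample theory from an increment bound. Sections 4 and 5 establish that bound for random shifts and for arbitrary randomizations. Section 6 gives examples showing sharpness, Section 7 contains the proofs, and Section 8 concludes.

## 2 MATHEMATICAL BACKGROUND

Let $Y=w(\mathbf U)$, where $\mathbf U\sim U[0,1)^d$ and $w$ is measurable. Write $F$ for the CDF of $Y$, $Q=F^{-1}$, and $\xi=Q(p)$. We call the level $p\in(0,1)$ *regular* if $F$ has a derivative $f(\xi)>0$ at $\xi$. In that case $F(\xi)=p$ and

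$$Q(p+t)=\xi+t/f(\xi)+o(t)\quad\text{as } t\to0. \tag{1}$$

The error in (1) is $O(t^2)$ if $F$ is twice differentiable at $\xi$. When $Y$ has a density, almost every level is regular.

A *design* is a random tuple $(\mathbf X_1,\dots,\mathbf X_m)$ in which each $\mathbf X_i\sim U[0,1)^d$, with arbitrary dependence. From $r\ge2$ independent copies of the design, define

$$\widehat F_k(y)=\frac1m\sum_{i=1}^m I(w(\mathbf X_i^{(k)})\le y),\qquad \widetilde F=\frac1r\sum_{k=1}^r\widehat F_k,\qquad \widetilde\xi=\widetilde F^{-1}(p).$$

At a regular level, put $\Delta=\widehat F_1(\xi)-p$, $\psi^2=E[\Delta^2]$ and $\tau=\psi/f(\xi)$. Define the remainder $R$ by

$$\widetilde\xi=\xi+\frac{p-\widetilde F(\xi)}{f(\xi)}+R .$$

All limits are taken along a sequence of designs, indexed by $n$, with arbitrary sizes $m_n$ and with $r_n\to\infty$. The function $w$ is fixed, and we usually omit $n$.

For a fixed design, [11] shows that $\sqrt r\,R\Rightarrow0$. When $m$ grows, $\psi$ typically tends to zero, and a remainder of order $o_p(r^{-1/2})$ could exceed the linear term. The statements we need are

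$$\sqrt r\,R/\psi\Rightarrow0, \tag{B}$$

$$\sqrt r\,(\widetilde\xi-\xi)/\tau\Rightarrow N(0,1), \tag{C}$$

$$\operatorname{RMSE}[\widetilde\xi]=(1+o(1))\,\tau/\sqrt r. \tag{E}$$

We relate them to Lindeberg's condition

$$E\big[\Delta^2I(|\Delta|>\epsilon\psi\sqrt r)\big]/\psi^2\to0\quad\text{for every }\epsilon>0. \tag{L}$$

Each of these four statements includes the requirement that $\psi>0$ for large $n$. By the Lindeberg–Feller theorem [2, Sections 27–28], (L) is equivalent to $\sqrt r(\widetilde F(\xi)-p)/\psi\Rightarrow N(0,1)$.

For a CI, let $\widehat\psi^2$ be the sample variance of $\widehat F_1(\widetilde\xi),\dots,\widehat F_r(\widetilde\xi)$. Fix $\beta\in(0,1)$, and let $z$ be the $(1+\beta)/2$-quantile of $N(0,1)$. Woodruff's interval [20], defined for all large $r$, is

$$J=\Big[\widetilde F^{-1}\big(p-z\widehat\psi/\sqrt r\big),\ \widetilde F^{-1}\big(p+z\widehat\psi/\sqrt r\big)\Big].$$

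It requires no density estimate.

## 3 RANDOMIZED QUASI-MONTE CARLO WITH A VARYING POINT SET

It is convenient to pass to the uniform scale. For each response $Y_i=w(\mathbf X_i)$, set

$$V_i=F(Y_i-)+U_i'\,[F(Y_i)-F(Y_i-)],$$

where the $U_i'$ are auxiliary independent uniforms. Then $V_i$ is uniform and $Y_i=Q(V_i)$ almost surely [18].

Let $G_k$ be the empirical CDF of the $V_i$ in the $k$th copy, redefined outside $[0,1]$ by $G_k(u)=u$. Write $G$ for a generic copy and $\overline G$ for the average of the $r$ copies. Then $G$ is nondecreasing, $E[G(u)]=u$ for all real $u$, and

$$\widehat F_k=G_k\circ F,\qquad \widetilde F^{-1}=Q\circ\overline G^{-1}\ \text{ on }(0,1).$$

In particular $\psi^2=\operatorname{Var}[G(p)]$, and we use this as the definition of $\psi$ at nonregular levels. Put $\overline\psi^2=\sup_u\operatorname{Var}[G(u)]\le1/4$ and

$$D(t)=|G(p+t)-G(p)|,\qquad\text{so that } E[D(t)]=|t|.$$

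A pair $(s,K)$ with $s>0$, $s\ge\psi$ and $K\ge1$ is *admissible* if

$$E[D(t)^2]\le Ks|t|+K^2t^2\quad\text{for all real }t. \tag{2}$$

Let $K(p)$ be the least $K\ge1$ for which (2) holds with $s=\psi$, and let $K(p)=\infty$ if there is none.

The pair $(1,1)$ is always admissible. Indeed, $D(t)\le1$ if $p+t\in[0,1]$. Otherwise $E[D(t)^2]=t^2+\psi^2$, and $\psi^2\le p(1-p)\le|t|$. Also, $D(t)$ is a multiple of $1/m$ for small $t$, so that $E[D(t)^2]\ge|t|/m$. Therefore

$$\frac1{m\psi}\le K(p)\le\frac1\psi. \tag{3}$$

### 3.1 Large-Sample Properties Under an Increment Bound

**Theorem 1** Let $p$ be regular. Suppose that $(s,K)=(s_n,K_n)$ is admissible for the $n$th design, that $s_n$ is bounded, and that $K/\sqrt r\to0$.

(a) We have $R=o_p(s/\sqrt r)$. If $F$ is twice differentiable at $\xi$, then $R=O_p(K^{1/2}s\,r^{-3/4})$.

(b) If $s=\psi$, then (B) holds and (C) is equivalent to (L). If (L) also holds, the endpoints of $J$ are $\widetilde\xi\pm(z+o_p(1))\tau/\sqrt r$, and $P(\xi\in J)\to\beta$.

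(c) Suppose that $s=\psi$, that (L) holds, that $E|Y|^\alpha<\infty$ for some $\alpha>0$, and that $K^2\log(e\overline\psi/\psi)=o(r)$. Then (E) holds.

Taking $(s,K)=(1,1)$ recovers the representation of [11], and hence its CLT. For a fixed design with $\psi>0$, part (c) gives the RMSE with a moment condition in place of uniform integrability.

For growing $m$, the upper bound in (3) leads only to the condition $r\psi^2\to\infty$. If $\psi^2=O(1/m)$, this forces $r/m\to\infty$. The next two sections remove this restriction.

## 4 RANDOM SHIFTS

Let $\mathbf X_i=\mathbf u_i\oplus\mathbf S$, where the $\mathbf u_i$ are deterministic, $\mathbf S\sim U[0,1)^d$, and $\oplus$ is addition modulo 1. We assume the following.

**(M)** There exist a nonzero $\mathbf v\in\mathbb R^d$ and $h_0>0$ such that

$$w(\mathbf u+h\mathbf v)\le y\quad\Longrightarrow\quad w(\mathbf u)\le y-h$$

whenever $0<h\le h_0$, $\xi\le y\le\xi+h_0$, and $\mathbf u,\mathbf u+h\mathbf v\in(0,1)^d$.

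Condition (M) holds if $w(\mathbf u+h\mathbf v)\ge w(\mathbf u)+h$. It resembles the monotonicity used for preintegration [8], but it requires neither continuity of $w$ nor a change of estimator.

Define

$$\rho=\sum_{j:\,v_j\ne0}E\Big|\frac1m\sum_{i=1}^mX_{i,j}-\frac12\Big|>0 .$$

We call the point set *equispaced* if, for each $j$ with $v_j\neq0$, its $j$th coordinates form a translate modulo 1 of $\{0,1/m,\dots,(m-1)/m\}$. This covers every rank-1 lattice whose generator components are coprime to $m$, and the first $2^k$ Sobol' points. For an equispaced set, each coordinate average minus $1/2$ is uniform on an interval of length $1/m$ centered at zero. Hence $\rho\le d/(4m)$.

### 4.1 Large-Sample Properties at a Prescribed Level

**Theorem 2** Let $p$ be regular and assume (M). There is a constant $K_0$, depending only on $F$, $p$, $\mathbf v$ and $h_0$, such that $(\psi+\rho,K_0)$ is admissible for every randomly shifted point set. Consequently, the following hold for every sequence of such designs with $r\to\infty$.

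(a) We have $R=o_p((\psi+\rho)/\sqrt r)$. If $F$ is twice differentiable at $\xi$, then $R=O_p((\psi+\rho)r^{-3/4})$.

(b) For equispaced point sets, (B) holds if and only if $rm^2\psi^2\to\infty$.

(c) For equispaced point sets, (B) and (C) hold together if and only if (L) holds, and then $P(\xi\in J)\to\beta$. If in addition $E|Y|^\alpha<\infty$ for some $\alpha>0$, $\liminf m\psi>0$, and $r/\log(em)\to\infty$, then (E) holds.

The quantity $rm^2\psi^2$ is the variance of the total number of responses at or below $\xi$. It can often be bounded below without any knowledge of $w$. An integer-valued variable with mean $mp$ has variance at least $\theta(1-\theta)$, where $\theta$ is the fractional part of $mp$. Thus

$$m^2\psi^2\ge\theta(1-\theta). \tag{4}$$

**Example 1** In the safety-margin model of [11, Section 7], $Y$ is a capacity minus an independent load. The capacity is generated by inversion from $U_3$, and its triangular density is at most $1/400$. Hence (M) holds with $\mathbf v=\mathbf e_3/400$, although $w$ is discontinuous. The load is a lognormal mixture, so $F$ is smooth, and $f(\xi)>0$ at $p=0.05$.

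For this $p$ and $m=2^k\ge4$, (4) gives $m\psi\ge2/5$. With any equispaced point sets of these sizes, we therefore have $R=O_p(\psi r^{-3/4})$ as $r\to\infty$, at any rate relative to $m$.

Condition (M) also holds for the longest path in an activity network whose independent durations are generated by inversion and have bounded densities. There, take $v_j$ to be a bound on the $j$th density.

## 5 ARBITRARY RANDOMIZATIONS

We now drop (M) and allow any design. This includes digital shifts, all scramblings, and point sets with random generators. Individual levels can then behave badly, but there is a universal bound on how many do.

### 5.1 Large-Sample Properties at Almost Every Level

**Theorem 3** For every measurable $w$, every design and every $\kappa>0$,

$$K(p)\le\kappa\quad\text{for all }p\in(0,1)\text{ outside a set of Lebesgue measure at most }144/\kappa^2. \tag{5}$$

Moreover, the following hold.

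(a) If $\sum_n1/r_n<\infty$, then for every sequence of designs, $K(p)=o(\sqrt r)$ for almost every $p$. At almost every regular level, therefore, (B) holds, (C) is equivalent to (L), and (L) implies $P(\xi\in J)\to\beta$.

(b) If $\sum_n\log(m_nr_n)/r_n<\infty$ and $E|Y|^\alpha<\infty$ for some $\alpha>0$, then (L) implies (E) at almost every regular level.

(c) If only $r_n\to\infty$, then for each $\epsilon>0$, the measure of the set of regular levels at which $P(|R|\ge\epsilon\psi/\sqrt r)>\epsilon$ tends to zero.

(d) If $r_n\to\infty$ and $\sum_n1/r_n=\infty$, then there is a sequence of randomly shifted lattices, with $d=1$ and $w(u)=u$, for which (B) fails at almost every level.

The constant in (5) does not depend on $m$, $d$, $w$ or the randomization, and the exceptional set does not depend on $r$. Parts (a) and (d) together show that summability of $1/r_n$ is exactly the condition that guarantees (B) almost everywhere for all designs.

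## 6 EXAMPLES SHOWING SHARPNESS

The following obstruction applies to every design.

**Proposition 1** At a regular level, (B) implies $rm^2\psi^2\to\infty$.

**Example 2** Let $d=1$ and $w(u)=u$, and randomly shift the grid $\{0,1/m,\dots,(m-1)/m\}$. The $k$th copy is $\{(i+W_k)/m:0\le i<m\}$, where the $W_k$ are independent uniforms. Equality holds in (4), and for $\theta>0$,

$$\widetilde\xi=\big(\lfloor mp\rfloor+W_{\lceil r\theta\rceil:r}\big)/m .$$

Thus $mR$ is the classical Bahadur remainder of $W_1,\dots,W_r$ at level $\theta$. For $p=1/2$ and odd $m$, we have $\psi=1/(2m)$, and $r^{3/4}R/\psi$ has a nondegenerate limit law by Kiefer's theorem [12]. The exponent $3/4$ in Theorems 1 and 2 is therefore optimal, however $m$ grows through odd values.

**Example 3** Condition (M) cannot be dropped from Theorem 2. Let $d=2$ and $w(\mathbf u)=(u_1+u_2)\bmod1$. Use the equispaced lattice with $m=q^2$ points and generator $(1,q-1)$. Its responses form $q$ identical copies of a shifted $q$-point grid, so the estimators are those of Example 2 with $q$ points.

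Take $p=(\sqrt5-1)/2$, let $q$ run through the Fibonacci numbers, and set $r=q$. The distance from $qp$ to the integers has exact order $1/q$, and so does $q^2\psi^2$. Thus $rq^2\psi^2$ is bounded, and (B) fails by Proposition 1 applied to the $q$-point design. Yet $rm^2\psi^2\to\infty$.

## 7 PROOFS

Write $Z=p-\overline G(p)$ and $T=\overline G^{-1}(p)-p$, so that $\widetilde\xi=Q(p+T)$ and $E[Z^2]=\psi^2/r$. Let $D_k$ be the copy of $D$ from the $k$th randomization, and let $\overline D$ be the average of the $D_k$. Define

$$\omega(h)=\sup_{|t|\le h}|\overline G(p+t)-\overline G(p)-t| .$$

### 7.1 Proof of Theorem 1

The proof follows the monotone inversion approach of Ghosh [7], with the dependence on the design made explicit.

**Lemma 1** If $(s,K)$ is admissible, then $E[\omega(h)]\le8[(Ksh+K^2h^2)/r]^{1/2}$. Furthermore, for $q\in(0,1)$ and $\epsilon>0$,

$$|q-p+Z|+\epsilon\le h\ \text{ and }\ \omega(h)<\epsilon\quad\Longrightarrow\quad|\overline G^{-1}(q)-q-Z|\le\epsilon. \tag{6}$$

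*Proof.* Let $g_1,\dots,g_r$ be independent standard normals, independent of the data, and put $X_t=\sum_kg_kD_k(t)$. Gaussian symmetrization [19, Chapter 6] gives

$$E\sup_{0\le t\le h}|\overline D(t)-t|\le\frac{\sqrt{2\pi}}r\,E\sup_{0\le t\le h}|X_t| .$$

Condition on the data and set $A(t)=\sum_kD_k(t)^2$. Each $D_k$ is nonnegative and nondecreasing on $[0,h]$. So for $t'\le t$, the conditional variance of $X_t-X_{t'}$ is at most $A(t)-A(t')$.

The Sudakov–Fernique inequality [19, Chapter 7] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Comparing $X_t$ with Brownian motion at time $A(t)$ bounds the conditional mean of $\sup X_t$ by $(2A(h)/\pi)^{1/2}$. Since $X_0=0$ and $X$ is symmetric, the conditional mean of $\sup|X_t|$ is at most twice this.

By Jensen's inequality, the displayed expectation is therefore at most $4(E[D(h)^2]/r)^{1/2}$. The same argument applies to $D(-t)$. Adding the two bounds and using (2) proves the first claim.

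Under the hypotheses of (6), $\overline G(q+Z-\epsilon)<q<\overline G(q+Z+\epsilon)$, which proves the second. ∎

Put $\lambda=s/\sqrt r$ and $\eta=K/\sqrt r$. Both tend to zero, and Lemma 1 reads

$$E[\omega(M\lambda)]\le8\lambda(\eta M+\eta^2M^2)^{1/2}. \tag{7}$$

*Part (a).* Suppose $\eta\le1$ and $x\ge1$. Take $\epsilon=x\lambda\sqrt\eta$ and $h=x^{1/3}\lambda+\epsilon$. Since $h\ge\lambda$, (7) gives $E[\omega(h)]\le8\sqrt{2\eta}\,h$. Apply Chebyshev's inequality to the event $|Z|>x^{1/3}\lambda$, Markov's inequality to the event $\omega(h)\ge\epsilon$, and (6) with $q=p$. This yields the nonasymptotic bound

$$P\big(|T-Z|>x\lambda\sqrt\eta\big)\le13x^{-2/3}+12\sqrt\eta .$$

Thus $T=Z+O_p(\lambda\sqrt\eta)=O_p(\lambda)$, and (1) gives $R=o_p(\lambda)$. If $F$ is twice differentiable at $\xi$, then $R=O_p(\lambda\sqrt\eta+\lambda^2)$. Here $\lambda^2=O(\lambda\sqrt\eta)$, because $s$ is bounded and $\eta\ge r^{-1/2}$. Finally, $\lambda\sqrt\eta=K^{1/2}sr^{-3/4}$.

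*Part (b).* Now $s=\psi$, so (a) is (B). Slutsky's theorem and the Lindeberg–Feller theorem give the equivalence of (C) and (L).

Assume (L), and let $\widehat\psi(u)$ be the sample standard deviation of $G_1(u),\dots,G_r(u)$. Truncate the variables $G_k(p)-p$ at $\epsilon\psi\sqrt r$. The average of the truncated squares has variance at most $\epsilon^2\psi^4$, and the discarded part has mean $o(\psi^2)$. Since also $Z^2=O_p(\psi^2/r)$, it follows that $\widehat\psi(p)/\psi\Rightarrow1$.

The sample standard deviation is a seminorm, so for fixed $M$,

$$\sup_{|u-p|\le M\lambda}|\widehat\psi(u)-\widehat\psi(p)|^2\le\frac1{r-1}\sum_k\big[D_k(M\lambda)^2+D_k(-M\lambda)^2\big].$$

By (2), the right side has mean at most $4\psi^2(\eta M+\eta^2M^2)=o(\psi^2)$. We have $\widehat\psi=\widehat\psi(F(\widetilde\xi))$ and $F(\widetilde\xi)-p=O_p(\lambda)$. Hence $\widehat\psi/\psi\Rightarrow1$.

By (6) and (7), $\overline G^{-1}(q)=q+Z+o_p(\lambda)$ uniformly over $|q-p|\le M\lambda$. Apply this at $q=p\pm z\widehat\psi/\sqrt r$ and use (1). This gives the stated endpoints of $J$, and (C) then gives the coverage.

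*Part (c).* We use Bennett's inequality [3, Theorem 2.9]. If $\zeta_1,\dots,\zeta_r$ are i.i.d. and centered, with $\zeta_k\le c$ and variance at most $\sigma^2$, then for $x>0$,

$$P\Big(\frac1r\sum_k\zeta_k\ge x\Big)\le\Big(1+\frac{cx}{\sigma^2}\Big)^{-rx/(2c)}. \tag{8}$$

This form follows from the usual one because $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$ for $y\ge0$.

If $T>t>0$, then $\overline D(t)<Z$. If $T<-t$, then $\overline D(-t)\le-Z$. Applying (8) to $\zeta_k=t-D_k(\pm t)$ therefore gives

$$P(|T|>t)\le P(|Z|>t/2)+2\pi(t),\qquad \pi(t)=\Big(1+\frac{t^2}{2\sigma_t^2}\Big)^{-r/4},$$

where $\sigma_t^2=\min\{K\psi t+K^2t^2,\,4\overline\psi^2\}$. For $t\le\psi/K$, we have $\pi(t)\le(1+t/(4K\psi))^{-r/4}$. For $t\ge\psi/K$,

$$\pi(t)\le\Big(1+\frac1{4K^2}\Big)^{-r/8}\Big(1+\frac{t^2}{8\overline\psi^2}\Big)^{-r/8}.$$

Integrating these bounds and using the growth hypothesis, we obtain

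$$\int_0^\infty t\,\pi(t)\,dt=O\Big(\frac{K^2\psi^2}{r^2}+\frac{\overline\psi^2}re^{-r/(64K^2)}\Big)=o(\lambda^2).$$

The variables $(Z/\lambda)^2$ have mean 1 and converge in law to $\chi_1^2$, so they are uniformly integrable. By the tail bound above, so are the variables $(T/\lambda)^2$.

Choose $\delta>0$ such that $p\pm\delta\in(0,1)$ and $|Q(p+t)-\xi|\le2|t|/f(\xi)$ for $|t|\le\delta$. Then $\lambda^{-2}(\widetilde\xi-\xi)^2I(|T|\le\delta)$ is uniformly integrable. It remains to control the event $|T|>\delta$.

Applying (8) to $\overline G(p\pm\delta)$ with $c=1$ gives

$$P(|T|>\delta)\le2(1+\delta/\overline\psi^2)^{-r\delta/2}\le2\exp\{-c_\delta\,r\log(e/\overline\psi)\}$$

for some $c_\delta>0$. This is $o(\lambda^4)$, because

$$\log(1/\lambda)=\log(1/\overline\psi)+\log(\overline\psi/\psi)+\tfrac12\log r=o\big(r\log(e/\overline\psi)\big).$$

Next put $x=(1-p)/2$. The moment condition gives $1-F(y)\le xy^{-\alpha/2}$ for all $y$ above some $y_0\ge1$. The variables $1-\widehat F_k(y)$ lie in $[0,1]$ and have variance at most $1-F(y)$. Hence (8) gives $P(\widetilde\xi>y)\le y^{-\alpha rx/4}$ for $y\ge y_0$. The lower tail is handled in the same way, so $E[\widetilde\xi^{\,4}]$ is bounded for large $r$.

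By Cauchy–Schwarz, $E[(\widetilde\xi-\xi)^2I(|T|>\delta)]=o(\lambda^2)$. Together with (C) and the uniform integrability above, this proves (E). ∎

### 7.2 Proof of Proposition 1

Let $\lambda=\psi/\sqrt r$ and $N=mr$. Suppose that (B) holds while $N\lambda\le M$ along a subsequence. Then $\widetilde\xi-\xi=O_p(\lambda)$. Monotonicity of $Q$ and (1) give $T=O_p(\lambda)$, and then $T-Z=o_p(\lambda)$.

We have $P(|Z|>2\lambda)\le1/4$. The possible values of $Z$ are spaced $1/N$ apart, so at most $4M+1$ of them lie in $[-2\lambda,2\lambda]$. On the other hand, $p+T$ equals one of $N$ uniform variables. Thus $T$ falls in a given interval of length $2\epsilon\lambda$ with probability at most $2\epsilon M$. It follows that

$$P(|T-Z|\le\epsilon\lambda)\le\tfrac14+2\epsilon M(4M+1).$$

For small $\epsilon$, this contradicts $T-Z=o_p(\lambda)$. ∎

### 7.3 Proof of Theorem 2

The idea is to move the shift in direction $\mathbf v$, which does not change its distribution. Points then leave $\{w\le\xi\}$ across its boundary, and they can enter only by wrapping around the cube. The number of wraparounds is known exactly.

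Fix $0<h\le h_0$, and put $\ell=h\|\mathbf v\|_1$ and $\mathbf S'=\mathbf S\oplus h\mathbf v$. Let $\mathbf x_i=\mathbf u_i\oplus\mathbf S$ and $\mathbf x_i'=\mathbf u_i\oplus\mathbf S'$. Almost surely, all these points lie in the open cube. The number of wraparounds of the $i$th point is

$$N_i=\sum_j\big|\lfloor x_{i,j}+hv_j\rfloor\big|=\ell+\sum_j\operatorname{sgn}(v_j)(x_{i,j}-x_{i,j}').$$

If $N_i=0$, then $\mathbf x_i'=\mathbf x_i+h\mathbf v$. So in all cases (M) gives

$$I(w(\mathbf x_i')\le y)\le I(w(\mathbf x_i)\le y-h)+N_i,\qquad\xi\le y\le\xi+h_0. \tag{9}$$

Define

$$\Lambda(\mathbf S)=\frac1m\sum_i\Big[I(w(\mathbf x_i)\le\xi)-p+\sum_j\operatorname{sgn}(v_j)\big(x_{i,j}-\tfrac12\big)\Big],$$

so that $E|\Lambda(\mathbf S)|\le\psi+\rho$. Let

$$H=\Lambda(\mathbf S)+\ell-\Lambda(\mathbf S')=\frac1m\sum_i\big[I(w(\mathbf x_i)\le\xi)-I(w(\mathbf x_i')\le\xi)+N_i\big].$$

Using (9) with $y=\xi$ and with $y=\xi+h$ gives, respectively,

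$$H\ge\frac1m\sum_iI(\xi-h<w(\mathbf x_i)\le\xi),\qquad H\ge\frac1m\sum_iI(\xi<w(\mathbf x_i')\le\xi+h). \tag{10}$$

In particular, $H\ge0$.

Let $\phi(x)=x|x|$. This signed square plays a related role in increment estimates for Burgers' equation [9]. For $x\ge x'$, we have $(x-x')^2\le2[\phi(x)-\phi(x')]$. Also, $\phi(x+\ell)-\phi(x)\le2\ell|x|+\ell^2$. Since $\mathbf S$ and $\mathbf S'$ have the same law,

$$E[H^2]\le2E\big[\phi(\Lambda(\mathbf S)+\ell)-\phi(\Lambda(\mathbf S))\big]\le4\ell(\psi+\rho)+2\ell^2. \tag{11}$$

By (1), there is $t_0>0$ such that, for $0<|t|\le t_0$, we have $p+t\in(0,1)$ and

$$|Q(p+t)-\xi|<h:=2|t|/f(\xi)\le h_0 .$$

For such $t$, $D(t)$ is at most the fraction of responses in $(\xi,\xi+h]$ if $t>0$, and at most the fraction in $(\xi-h,\xi]$ if $t<0$. By (10), and because $\mathbf S'$ is uniform, $E[D(t)^2]$ is at most the right side of (11). For $|t|>t_0$, we use $D(t)\le1+|t|\le(1+1/t_0)|t|$. Hence $(\psi+\rho,K_0)$ is admissible with

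$$K_0=\max\{8\|\mathbf v\|_1/f(\xi),\ 1+1/t_0\}.$$

Part (a) now follows from Theorem 1(a).

For equispaced sets with $\psi>0$, we obtain $K(p)\le K_0(1+d/(4m\psi))$. Thus $rm^2\psi^2\to\infty$ implies $K(p)=o(\sqrt r)$, and Theorem 1(b) gives (B). Proposition 1 is the converse, which proves (b).

For (c), suppose that (L) holds. Then $\sqrt rZ/\psi\Rightarrow N(0,1)$. This variable is supported on a lattice of spacing $1/(m\psi\sqrt r)$, and the spacing must tend to zero. So $rm^2\psi^2\to\infty$, and Theorem 1(b) gives (B), (C) and the coverage. Conversely, (B) and (C) imply (L) by Slutsky's theorem and the Lindeberg–Feller theorem.

Finally, if $\liminf m\psi>0$, then $K(p)=O(1)$ and $\log(e\overline\psi/\psi)=O(\log(em))$. Theorem 1(c) then gives (E). ∎

### 7.4 Proof of Theorem 3

We enclose the identity function between two deterministic monotone functions, and show that large increments of $G$ force one of them to rise steeply. The functions are constrained versions of Krokhmal's higher-moment risk measure [13].

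The bound (5) is trivial for $\kappa\le12$. Let $\kappa>12$ and $\gamma=\kappa/(3\sqrt2)$, so that $\gamma^2/2>1$. With $\|\cdot\|$ denoting the $L^2$ norm, define for real $u$

$$a(u)=\min_{c\ge u}\big\{c+\gamma\|(G(u)-c)^+\|\big\},\qquad b(u)=\max_{c\le u}\big\{c-\gamma\|(c-G(u))^+\|\big\}.$$

Both extrema are attained, by continuity and coercivity. Both functions are nondecreasing, because $G$ is nondecreasing and the constraint sets are nested. Outside $(0,1)$, we have $a(u)=b(u)=u$. Taking $c=p$ in each definition gives

$$a(p)-b(p)\le\gamma\big(\|(G(p)-p)^+\|+\|(p-G(p))^+\|\big)\le\sqrt2\,\gamma\psi. \tag{12}$$

We use the Hardy–Littlewood maximal inequality on the line. For a probability measure $\mu$ and $\vartheta>0$, the union of all intervals $I$ with $\mu(I)>\vartheta|I|$ has Lebesgue measure at most $2/\vartheta$. Apply this with $\vartheta=\gamma^2/2$ to the Stieltjes measures of $a$ and $b$ on $[0,1]$, each of which has mass one. It follows that, for $p$ outside a set of measure at most $8/\gamma^2=144/\kappa^2$,

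$$|a(u)-a(p)|\le\tfrac12\gamma^2|u-p|,\qquad|b(u)-b(p)|\le\tfrac12\gamma^2|u-p| \tag{13}$$

for all $u\in[0,1]$. Since both functions have slope $1<\gamma^2/2$ outside $[0,1]$, (13) extends to all real $u$.

Fix such a $p$ and $t\neq0$. Let $u<u'$ be the points $p$ and $p+t$ in increasing order, and put $h=|t|$. Let $c\ge u'$ attain $a(u')$, and let $c'\le u$ attain $b(u)$. Split

$$D(t)=D_++D_0+D_-$$

into the lengths of the parts of $[G(u),G(u')]$ that lie above $c$, in $[c',c]$, and below $c'$.

Put $\nu=\|(G(u)-c)^+\|$ and $\nu'=\|(G(u')-c)^+\|$. Then $\gamma\nu'=a(u')-c$. Since $c\ge u$, we also have $\gamma\nu\ge a(u)-c$. Hence (13) gives $0\le\nu'-\nu\le\gamma h/2$. Now $D_+=(G(u')-c)^+-(G(u)-c)^+$ is the difference of two ordered nonnegative variables, so

$$E[D_+^2]\le\nu'^2-\nu^2\le2\nu'(\nu'-\nu)\le h\,[a(u')-c].$$

The same argument applied to $D_-=(c'-G(u))^+-(c'-G(u'))^+$ gives

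$$E[D_-^2]\le h\,[c'-b(u)].$$

For the middle part, $0\le D_0\le c-c'$ and $E[D_0]\le h$, so $E[D_0^2]\le h(c-c')$.

Add the three bounds. Since one of $u,u'$ equals $p$, (12) and (13) give

$$E[D(t)^2]\le3h\,[a(u')-b(u)]\le3h\big(\sqrt2\,\gamma\psi+\tfrac12\gamma^2h\big)\le\kappa\psi h+\kappa^2h^2 .$$

This proves (5).

*Part (a).* Take $\kappa=\epsilon\sqrt{r_n}$ in (5). The exceptional sets have summable measures. The Borel–Cantelli lemma, applied for each rational $\epsilon>0$, gives $K(p)=o(\sqrt r)$ almost everywhere. By (3), $\psi>0$ whenever $K(p)$ is finite. Theorem 1(b) now applies.

*Part (b).* Taking $\kappa^2=\epsilon r_n/\log(m_nr_n)$ instead gives $K(p)^2\log(mr)=o(r)$ almost everywhere. By (3),

$$\log(e\overline\psi/\psi)\le\log(emK(p))=O(\log(mr)).$$

Theorem 1(c) now applies.

*Part (c).* Every subsequence has a further subsequence along which $\sum1/r_n<\infty$. Along the latter, part (a) and bounded convergence show that the measure in question tends to zero.

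*Part (d).* Use the grids of Example 2 with $m_1=1$ and $m_{n+1}=m_nr_n$. Let $\theta_n$ be the fractional part of $m_np$. The numbers $\lfloor r_n\theta_n\rfloor$ are the digits of $p$ in the mixed-radix expansion with bases $r_1,r_2,\dots$. Under Lebesgue measure, these digits are independent, and the $n$th is zero with probability $1/r_n$.

By the second Borel–Cantelli lemma, almost every $p$ has $\theta_n<1/r_n$ infinitely often. For those $n$, $r_nm_n^2\psi^2=r_n\theta_n(1-\theta_n)<1$. Proposition 1 shows that (B) fails. ∎

## 8 CONCLUDING REMARKS

The Bahadur representation of [11] extends to growing point sets, at the scale of the actual RQMC error. For equispaced random shifts under (M), the exact condition is $rm^2\psi^2\to\infty$. For arbitrary designs, $\sum_n1/r_n<\infty$ is the exact condition that guarantees the representation at almost every regular level.

These results have limits. They require $r\to\infty$, and they do not determine how fast $\psi$ decreases with $m$. They reduce normality and the validity of $J$ to (L), which concerns the estimation of a mean and can fail when $r$ grows slowly. Theorem 3 gives no guarantee at a prescribed level, and Theorem 2 uses the continuity of the shift in an essential way. A prescribed-level theorem for digital shifts would need a different argument.
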